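# Sharp Limits to Damping and Reweighting in Metropolis–Hastings Consensus over Open-Channel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the speed of the protocol with which Fabris, Bellinazzi, Furlanetto and Cenedese level an open-channel network (OCN): a damped Metropolis–Hastings (MH) iteration on the line graph of a simple connected graph. We determine what can be gained from (i) the damping and (ii) the weights.

(i) We prove, for every OCN, their empirical observation that the second largest and the smallest MH eigenvalues have a nonnegative sum. Hence no damping schedule improves the worst-case Euclidean decay. The observation extends to connected graphs with at least 1000 nodes and least adjacency eigenvalue above $-3$, and to all sufficiently large connected graphs of maximum degree at most $6$. Infinite families violate it at eigenvalue $-3$ and at degree $7$.

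(ii) Measured by the per-step Euclidean contraction, no constant average-preserving real weights relax an OCN more than twice as fast as an explicit junction rule. OCNs of large degree built from Ramanujan graphs show that the factor $2$ is sharp. They also show that no design with a bounded view can lower it, even with identifiers, randomness and knowledge of the unlabeled topology.

## I. Introduction

Drainage and irrigation systems are often formed by open channels that meet at junctions. After a storm or a drought, their water levels must be rebalanced by actuators that communicate only with their neighbors. The time that this takes is a basic measure of the quality of a regulation scheme.

Fabris, Bellinazzi, Furlanetto and Cenedese [1] generate the level references by average consensus on the line graph of the network. They use MH weights and damp each update so that flow limits are respected. When those limits are inactive, they would choose the damping that maximizes speed. This damping is positive exactly when $\varsigma_P<0$, where $\varsigma_P$ is the mean of the second largest and the smallest eigenvalues of the MH matrix $P$. A footnote of [1] reports, without proof, that $\varsigma_P$ always appears to be nonnegative.

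The other available choice is the weights. The fastest constant real weights solve a semidefinite program, due to Xiao and Boyd [2]. Closed forms are known for symmetric and other special topologies [3]–[5], and the optimum can be approached by iterative network-wide computation [6]. Known lower bounds on the convergence time include a quadratic bound on paths [7] and a vertex-conductance bound for nonnegative weights [8]. These results do not give the exact loss incurred when real weights are chosen from nearby information.

**Contributions:** We give sharp limits for both choices.

- We prove $\varsigma_P\ge0$ for every OCN and list the cases of equality (Thm. 1).
- We locate where the observation fails for large connected graphs: at least adjacency eigenvalue $-3$, and at maximum degree $7$ (Thm. 2).
- We prove a lower bound on the relaxation time of all constant average-preserving weights on any OCN. A junction rule attains exactly twice this bound (Thm. 3).
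- We construct OCNs on which the bound is attained asymptotically, while no local design improves on the junction rule (Thm. 4). Over all OCNs, the worst-case loss of the best local design is therefore exactly $2$.

To our knowledge, these results are new, apart from the regular cases of Thms. 1 and 2, which follow from classical spectral graph theory.

**Paper organization:** Sec. II fixes the model. Sec. III formulates the problem and treats damping, and Sec. IV treats the weights. Sec. V gives examples and Sec. VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Basic notation

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, and $\Pi=\mathbf 1\mathbf 1^\top/n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\preceq$ is the positive semidefinite order. The eigenvalues of a symmetric $n\times n$ matrix $M$ are $\lambda_0^M\ge\dots\ge\lambda_{n-1}^M$. All graphs are finite and simple.

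### B. Graph-based OCN model

As in [1], an OCN is a connected graph $\mathcal G^o$ with $m\ge3$ vertices, the *junctions*, and $n$ edges, the *channels*. The channels communicate over the line graph $\mathcal G=\mathrm L(\mathcal G^o)$.

Let $d_v^o$ be the degree of junction $v$, let $D^o=\operatorname{diag}(d^o_v)$, and let $B\in\{0,1\}^{m\times n}$ be the unsigned incidence matrix. The adjacency matrix of $\mathcal G$ satisfies
$$A=B^\top B-2I\succeq-2I.\tag{1}$$
The degrees of $\mathcal G$ are $d_i$, with minimum $d_m$ and maximum $d_M$.

Let $\nu$ be the second smallest eigenvalue of the normalized Laplacian
$$\mathcal L=2I-(D^o)^{-1/2}BB^\top(D^o)^{-1/2}$$
of $\mathcal G^o$, and put $\tau=1/\nu$. Connectedness and $\operatorname{tr}\mathcal L=m$ give $0<\nu\le3/2$.

### C. Review of the damped consensus protocol

For any connected graph $\mathcal G$ on $n\ge2$ nodes, put $w_i=1/(1+d_i)$. The MH matrix $P$ has $p_{ij}=\min(w_i,w_j)$ on edges, zeros at the other off-diagonal positions, and unit row sums. The protocol of [1] is
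$$x(k+1)=\big(\eta(k)I+(1-\eta(k))P\big)x(k),\qquad \mathbf 1^\top x(0)=0.\tag{2}$$
Flow limits enter as lower bounds on the damping $\eta(k)$. Without them, the best constant value is
$$\eta^\star=\frac{\varsigma_P}{\varsigma_P-1},\qquad\text{where}\qquad \varsigma_P=\frac{\lambda_1^P+\lambda_{n-1}^P}{2}.$$

## III. The role of damping in the regulation of open-channel networks

### A. Setup and problem formulation

**Definition 1 (Admissible weights).** A real $n\times n$ matrix $Q$ is *admissible* if $Q\mathbf 1=Q^\top\mathbf 1=\mathbf 1$ and $q_{ij}=0$ for distinct nonadjacent $i,j$. Its *contraction factor* and *relaxation time* are
$$\mu(Q)=\|Q-\Pi\|,\qquad T(Q)=\frac1{1-\mu(Q)}.$$
We set $T(Q)=\infty$ if $\mu(Q)\ge1$ or $Q$ is not admissible, and write $T^\star=\inf_QT(Q)$.

The quantity $\mu$ is the per-step convergence factor of [2]. Negative and nonsymmetric weights are allowed.

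**Definition 2 (Local design).** Give the junctions distinct identifiers $1,\dots,m$, and let $r\ge1$. An *$r$-local design* computes $q_{ij}$, for channels $i,j$ meeting at $v$, as a measurable function of:

- the subgraph of $\mathcal G^o$ induced by the junctions within distance $r$ of $v$, with their identifiers and with $(i,j)$ marked;
- a random seed shared by all agents and independent of the identifiers;
- the isomorphism type of $\mathcal G^o$.

The diagonal of $Q$ is fixed by the row sums.

The last item makes all global graph parameters available, including the diameter and the eigenvalues used in [1].

**Problem 1.** Determine (i) whether damping can accelerate the MH iteration, (ii) how small $T(Q)$ can be on an OCN, and (iii) how close a local design can come to $T^\star$.

### B. Damping on open-channel networks

**Theorem 1.** *Let $\mathcal G$ be connected with $\lambda^A_{n-1}\ge-2$. Then $\varsigma_P\ge0$. In particular, this holds for every OCN. For an OCN, equality occurs exactly when $\mathcal G^o$ is a star, a triangle, a 4-cycle or $K_4$.*

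*Proof.* If $\mathcal G$ is complete, then $P=\Pi$ and $\varsigma_P=0$. For an OCN, this means that $\mathcal G^o$ is a star or a triangle.

Otherwise, choose distinct nonadjacent nodes $i,j$ maximizing $t_*:=\min(w_i,w_j)$. Let $E_t$ be the diagonal indicator matrix of $\{l:w_l>t\}$. By Lem. 1 in App. A,
$$P\succeq\int_0^\infty E_t(A+I)E_t\,dt.$$
For $t\ge t_*$, the set $\{l:w_l>t\}$ is a clique, so the integrand is positive semidefinite. For $t<t_*$, the integrand is at least $-I$. Hence $\lambda^P_{n-1}\ge-t_*$. The test vector $\mathbf e_i-\mathbf e_j\perp\mathbf 1$ gives
$$\lambda_1^P\ge\frac{p_{ii}+p_{jj}}2\ge\frac{w_i+w_j}{2}\ge t_*.\tag{3}$$
Thus $\varsigma_P\ge0$. By (1), this covers every OCN.

Suppose that equality holds for an OCN with noncomplete line graph. Then (3) consists of equalities, so $p_{ii}=w_i$ and $\mathbf e_i-\mathbf e_j$ is an eigenvector. Every other channel therefore touches both $i$ and $j$, or neither. No channel leaves their four endpoints, so $m=4$ and $d_i=n-2$.

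By Lem. 1, $p_{ii}=w_i$ now excludes channels of degree $n-1$. Every channel thus has a disjoint partner, and $\mathcal G^o$ is a 4-cycle or $K_4$. In these two cases, the eigenvalues of $P$ on $\mathbf 1^\perp$ are $\pm1/3$ and $\pm1/5$, respectively. ∎

**Corollary 1.** *On every OCN, there is a nonzero $x(0)\perp\mathbf 1$ for which every schedule $\eta(k)\in[0,1]$, even a state-dependent one, gives*
$$\|x(k)\|\ge\mu(P)^k\|x(0)\|\qquad\text{for all }k\ge1.$$
*The choice $\eta\equiv0$ gives the reverse inequality for every $x(0)\perp\mathbf 1$.*

*Proof.* Thm. 1 gives $\mu(P)=\lambda_1^P\ge0$. Take $x(0)$ to be an eigenvector for $\lambda_1^P$. Step $k$ of (2) multiplies it by $\lambda_1^P+\eta(k)(1-\lambda_1^P)\ge\mu(P)$. The second claim follows from the definition of $\mu$. ∎

In particular, the case $\eta^\star>0$ provided for in [1] never occurs on an OCN.

### C. Handling of general communication graphs

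The observation of [1] is false for some graphs that are not line graphs. The next result, proved in App. B, shows where the failure begins.

**Theorem 2.** *Consider connected graphs $\mathcal G$ on $n$ nodes.*

*(i) If $n\ge1000$ and $\lambda^A_{n-1}>-3$, then $\varsigma_P\ge0$. For every $n\ge8$, some graph has $\lambda^A_{n-1}=-3$ and $\varsigma_P<0$.*

*(ii) Only finitely many graphs with $d_M\le6$ have $\varsigma_P<0$. Infinitely many 7-regular graphs do.*

**Remark 1.** For regular graphs, $P$ is an affine function of $A$. The positive part of (i) can then be deduced by applying to the complement a theorem of Doob and Cvetković [9]: a connected regular graph with least eigenvalue above $-2$ is complete or an odd cycle. The difficulty lies in irregular graphs, where the two spectra have no such relation.

## IV. Distributed design of the weights

Let every junction average its channels, and then let every channel average its two junctions. This gives the admissible matrix
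$$C=\tfrac12B^\top(D^o)^{-1}B,$$
which is the link–node–link walk of Evans and Lambiotte [10].

The matrix $C$ is positive semidefinite and has the same nonzero eigenvalues as $I-\mathcal L/2$. On $\mathbf 1^\perp$, the spectrum of $I-C$ therefore lies in $[\nu/2,1]$ and contains $\nu/2$. Centering this interval gives the *junction rule*
$$Q_J=I-\frac4{2+\nu}(I-C),\qquad \mu(Q_J)=\frac{2-\nu}{2+\nu},\qquad T(Q_J)=\tau+\frac12.\tag{4}$$
Two channels meeting at $v$ receive weight $2/((2+\nu)d_v^o)$, so this design is 1-local.

**Theorem 3.** *On every OCN, every admissible $Q$ satisfies*
$$T(Q)\ge\frac\tau2+\frac14=\frac12T(Q_J).$$

*Proof.* Replacing $Q$ by $(Q+Q^\top)/2$ does not increase $\mu$. We may thus assume that $Q$ is symmetric and $\mu:=\mu(Q)<1$. Then $L=I-Q$ satisfies
$$(1-\mu)(I-\Pi)\preceq L\preceq(1+\mu)I.$$

Choose a function $\psi$ on the junctions with
$$\sum_vd^o_v\psi_v=0,\qquad\sum_vd^o_v\psi_v^2=1,\qquad\sum_{\text{channels }\{u,v\}}(\psi_u-\psi_v)^2=\nu.$$
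For a channel $i=\{u,v\}$, put $g_i=\psi_u+\psi_v$ and $\delta_i=|\psi_u-\psi_v|$. For each junction $v$, define $h^v\in\mathbb R^n$ by $h_i^v=\psi_u-\psi_v$ if $i=\{u,v\}$, and $h_i^v=0$ if $v\notin i$. Then
$$g\perp\mathbf 1,\qquad\|g\|^2=2-\nu,\qquad\sum_v\|h^v\|^2=2\nu.$$

Adjacent channels $i,j$ share exactly one junction $v$, and
$$(g_i-g_j)^2=\delta_i^2+\delta_j^2-2h_i^vh_j^v.$$
Multiply by $q_{ij}$ and sum over unordered adjacent pairs. The squares contribute $\sum_iL_{ii}\delta_i^2$. The products contribute $\sum_v(h^v)^\top Lh^v-2\sum_iL_{ii}\delta_i^2$. Hence
$$g^\top Lg=\sum_v(h^v)^\top Lh^v-\sum_iL_{ii}\delta_i^2.\tag{5}$$
Since $L_{ii}\ge0$, we obtain $(1-\mu)(2-\nu)\le2\nu(1+\mu)$. This is equivalent to $2T(Q)-1\ge\tau-1/2$. ∎

**Theorem 4.** *For every $\varepsilon>0$ there is an integer $\Delta$ with the following property. For every $r\ge1$, there is an OCN with all junction degrees equal to $\Delta$ on which:*

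*(i) $T^\star\le(\tfrac12+\varepsilon)\tau$;*

*(ii) every $r$-local design has $\mathbb E\,T(Q)\ge\tau+\tfrac12$, where the expectation is over the seed and uniformly random identifiers.*

The proof is in App. C. It is guided by (5), which is nearly tight when the diagonal of $L$ is small and the vectors $h^v$ lie near the top of its spectrum. We arrange this by making the normalized Gram matrix of suitable junction vectors have norm close to $1$.

Thms. 3 and 4 together give, for every $r\ge1$,
$$\inf_{r\text{-local designs}}\ \ \sup_{\text{OCNs, identifiers}}\ \frac{\mathbb E_{\rm seed}\,T(Q)}{T^\star}=2.\tag{6}$$

**Remark 2.** Thm. 3 applies in particular to nonnegative weights and to any constant damping. The matrices that establish (6) may have negative entries, so they may overshoot. Thus (6) concerns the linear regime in which flow and level limits are inactive.

## V. Closed-form examples

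The following values come from standard graph spectra.

| $\mathcal G^o$ | $\varsigma_P$ | $T(P)$ | $T(Q_J)$ |
|---|---|---|---|
| Even cycle | $(1-\nu)/3$ | $3\tau/2$ | $\tau+1/2$ |
| $K_{2,s}$, $s\ge2$ | $\frac{s-2}{2(s+1)}$ | $(s+1)/2$ | $3/2$ |
| $K_m$, $m\ge4$ | $\frac{m-4}{2(2m-3)}$ | $2-3/m$ | $3/2-1/m$ |

For $K_{22}$, the value $\varsigma_P=9/41\approx0.220$ agrees with the table in [1]. The second row shows that MH weights can lose an unbounded factor on planar OCNs. By Cor. 1, damping recovers none of this loss.

By contrast, take $K_{s,s}$ with $s\ge3$ as the communication graph. It is not a line graph, and $\varsigma_P=(2-s)/(2s+2)<0$. Damping with $\eta^\star=(s-2)/(3s)$ reduces the relaxation time from $(s+1)/2$ to $3/2$.

## VI. Conclusions and continuing research

On an OCN, damping can enforce flow limits but cannot improve the worst-case Euclidean decay of the MH iteration. Local reweighting achieves relaxation time $\tau+1/2$. Global optimization of constant weights gains at most a further factor $2$, and this factor is sharp.

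We have not determined whether the restriction $n\ge1000$ in Thm. 2(i) can be removed, or the value of (6) for a fixed maximum junction degree. Time-varying weights more general than (2) are also outside our results.

## Appendix

### A. Preliminary lemmas

**Lemma 1.** *Let $\mathcal G$ be connected, and let $E_t$ be the diagonal indicator matrix of $\{i:w_i>t\}$.*

*(a) One has $p_{ii}\ge w_i$, with equality exactly when no neighbor of $i$ has larger degree.*

*(b) One has $P=\operatorname{diag}(p_{ii}-w_i)+\int_0^\infty E_t(A+I)E_t\,dt$.*

*(c) The Laplacian of the complete graph with edge weights $\min(w_i,w_j)$ is at most $(\sum_jw_j)I$.*

*Proof.* Part (a) follows from $p_{ii}-w_i=\sum_{j\sim i}(w_i-\min(w_i,w_j))$. Part (b) holds entrywise. For (c), the matrix
$$M=[\min(w_i,w_j)]_{i,j}=\int_0^\infty E_t\mathbf 1\mathbf 1^\top E_t\,dt$$
is positive semidefinite. The Laplacian equals $\operatorname{diag}(M\mathbf 1)-M$, and each entry of $M\mathbf 1$ is at most $\sum_jw_j$. ∎

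We use two published facts.

**(F1)** (Lubotzky, Phillips and Sarnak [11].) Let $p,q\equiv1\pmod4$ be primes, with $p$ a square modulo $q$ and $q$ sufficiently large in terms of $p$. Then $\Gamma=\mathrm{PSL}_2(\mathbb F_q)$ has an inverse-closed set $\mathcal S$ of $\Delta=p+1$ elements whose Cayley graph has girth at least $2\log_pq$. Its adjacency operator has norm at most $2\sqrt p$ on functions of zero mean. The explicit generators have nonzero trace, so none is an involution.

**(F2)** (Frobenius; see [12, Thm. 3.5.1].) For a prime $q\ge5$, every nontrivial irreducible complex representation of $\Gamma$ has dimension at least $(q-1)/2$.

By Dirichlet's theorem and quadratic reciprocity, each $p$ admits arbitrarily large $q$ in (F1). The next lemma uses (F2) in the manner familiar from quasirandom groups [13].

**Lemma 2.** *In (F1), assume $q>2\Delta$. Every nontrivial irreducible unitary representation $\varrho$ of $\Gamma$ and all $c_s\in\mathbb C$ satisfy*
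$$\Big\|\sum_{s\in\mathcal S}c_s\varrho(s)\Big\|\le2\Delta^{3/4}\max_s|c_s|.$$

*Proof.* For unit vectors $a,b$,
$$\sum_s|\langle\varrho(s)a,b\rangle|^2=\Big\langle\sum_s(\varrho\otimes\bar\varrho)(s)(a\otimes\bar a),\,b\otimes\bar b\Big\rangle.$$
By Schur's lemma, the fixed vectors of $\varrho\otimes\bar\varrho$ form a line. The projections of $a\otimes\bar a$ and $b\otimes\bar b$ on this line have norm $(\dim\varrho)^{-1/2}$. Its orthogonal complement is a sum of nontrivial irreducible representations, on which the operator has norm at most $2\sqrt\Delta$ by (F1).

By (F2), the displayed sum is therefore at most $\Delta/\dim\varrho+2\sqrt\Delta\le4\sqrt\Delta$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B. Threshold analysis

**Proof of Thm. 2(i).** Let $\mathcal F$ be the complement of $\mathcal G$, with adjacency matrix $A_{\mathcal F}$, degrees $f_i$, mean degree $\bar f$ and maximum degree $\kappa$.

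For the counterexamples, let $\mathcal F$ be a disjoint union of two or three odd cycles, which is possible for every $n\ge8$. Then $\mathcal G$ is connected, and on $\mathbf 1^\perp$,
$$A=-I-A_{\mathcal F},\qquad P=-A_{\mathcal F}/(n-2).$$
On this subspace, $A_{\mathcal F}$ has largest eigenvalue $2$ and least eigenvalue above $-2$. Thus $\lambda^A_{n-1}=-3$ and $\varsigma_P<0$.

For the positive statement, assume that $n\ge1000$, $A\succ-3I$ and $\varsigma_P<0$. Then $\mu:=\mu(P)=-\lambda^P_{n-1}$. Put $D=1+d_m=n-\kappa$.

Lem. 1 gives $P\succ-2\operatorname{diag}(w_i)$. Diagonal dominance gives $P\succeq\operatorname{diag}(2p_{ii}-1)\succeq2\operatorname{diag}(w_i)-I$. The first inequality and the sum of the two yield
$$\mu<2/D,\qquad\mu<1/2.\tag{7}$$

*Step 1: $\kappa\le4$.* Let $i$ have minimum degree in $\mathcal G$. Row $i$ of $P$ has $D$ nonzero entries with sum $1$, so $[P^2]_{ii}\ge1/D$.

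Suppose that $D\le4$. By (7), the matrix $Y=\frac14I+\frac34\Pi-P^2$ satisfies $0\preceq Y\preceq\frac14I$. Also $Y_{ii}\le3/(4n)$. Using $|Y_{ij}|^2\le Y_{ii}Y_{jj}$, we get
$$[P^2]_{ij}\le\frac3{4n}+\sqrt{\frac3{16n}}<0.015\qquad(j\ne i).$$
However, $1/4\le p_{ii}\le\mu+1/n\le3/4$, and some neighbor $j$ has $p_{ij}\ge(1-p_{ii})/3$. Then $[P^2]_{ij}\ge p_{ii}p_{ij}\ge1/16$, a contradiction.

Thus $D\ge5$. From $1/D\le[P^2]_{ii}\le1/n+\mu^2(1-1/n)$ and (7), we obtain $D\kappa<4(n-1)$, that is,
$$(D-4)(\kappa-4)<12.$$
If $\kappa\ge5$, the two factors are positive integers with sum $n-8$, which is impossible.

Since $w_j=1/(n-f_j)$, we also have
$$w_j\ge\frac1n,\qquad\sum_jw_j=1+\sum_j\frac{f_j}{n(n-f_j)}\le1+\frac{\bar f}D.\tag{8}$$

*Step 2: $\bar f\le12/5$, and every triangle of $\mathcal F$ is a component.* The hypothesis $A\succ-3I$ gives
$$y^\top(A_{\mathcal F}-2I)y<0\qquad\text{for all nonzero }y\perp\mathbf 1.\tag{9}$$
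Consider the triangle, the star $K_{1,4}$, and the six-node tree with two adjacent nodes of degree $3$. Each has adjacency eigenvalue $2$, with respective eigenvectors
$$(1,1,1),\qquad(2,1,1,1,1),\qquad(2,2,1,1,1,1).$$

Suppose that $\mathcal F$ contains one of these as a subgraph, and that a further edge touches it. Extend the eigenvector by zeros. If the further edge reaches a new node, give that node the value $1/2$. The resulting vector $z\ge0$ satisfies $z^\top(A_{\mathcal F}-2I)z\ge1/2$ and $\sigma:=\mathbf 1^\top z\le8.5$. Since $|f_i-2|\le2$, the vector $y=z-(\sigma/n)\mathbf 1$ satisfies
$$y^\top(A_{\mathcal F}-2I)y\ge\frac12-\frac{6\sigma^2}n>0,$$
contrary to (9). Hence every copy of these three graphs is a whole component, of mean degree at most $2$.

Every other component is triangle-free, has degrees at most $3$, and has no adjacent nodes of degree $3$. Each of its edges satisfies $1/f_i+1/f_j\ge5/6$. Summing over its edges shows that its mean degree is at most $12/5$.

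*Step 3: $\kappa\le2$.* Suppose that $f_i\ge3$, and choose three $\mathcal F$-neighbors of $i$. By Step 2, they are pairwise adjacent in $\mathcal G$. Let $z$ equal $2$ at $i$, $-1$ at these three nodes, and $0$ elsewhere.

The closed $\mathcal F$-neighborhood of $i$ has at least four nodes. By (8),
$$p_{ii}\ge1-\sum_jw_j+\frac4n\ge\frac4n-\frac{\bar f}D.$$
The nine entries of $P$ on the three chosen nodes are all at least $1/n$. Therefore
$$7\mu\ge z^\top(P-\Pi)z\ge4p_{ii}+\frac8n\ge\frac{24}n-\frac{4\bar f}D.$$
Since $D/n\ge0.996$ and $\bar f\le2.4$, this gives $7D\mu>14$, contrary to (7).

*Step 4: paths and cycles.* If $\kappa\le1$, then $A=\mathbf 1\mathbf 1^\top-I-A_{\mathcal F}\succeq-2I$, and Thm. 1 gives a contradiction. Thus $\kappa=2$ and $D=n-2$. The graph $\mathcal F$ consists of cycles and of $b$ paths, where isolated nodes count as paths.

There is at most one cycle, because a zero-sum combination of the indicators of two cycles would violate (9). If $b=0$, then $\mathcal F$ is an $n$-cycle, and
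$$2D\varsigma_P\ge2\cos(\pi/n)-2\cos(2\pi/n)>0.$$
So $b\ge1$, and $\bar f=2-2b/n$.

Let $L_{\mathcal F}$ be the Laplacian of $\mathcal F$ with weights $D\min(w_i,w_j)$. These equal $1$ between nodes of degree $2$, and $(n-2)/(n-1)$ on the other edges. Lem. 1(c) and (8) give $D(I-P)+L_{\mathcal F}\preceq(D+\bar f)I$, or
$$DP\succeq L_{\mathcal F}-\bar fI.$$
Thus $D\lambda^P_{n-1}\ge-\bar f$. A top eigenvector of $L_{\mathcal F}$ is orthogonal to $\mathbf 1$, so $D\lambda^P_1\ge\|L_{\mathcal F}\|-\bar f$. To contradict $\varsigma_P<0$, it now suffices to prove
$$\|L_{\mathcal F}\|\ge4-4b/n.\tag{10}$$

A cycle on $c$ nodes gives
$$\|L_{\mathcal F}\|\ge2+2\cos(\pi/c)\ge\max(3,\,4-10/c^2).$$
On a path with $\ell\ge3$ nodes, the test vector with entries $\pm f_i$ of alternating sign gives
$$\|L_{\mathcal F}\|\ge\frac{16(\ell-3)+18(n-2)/(n-1)}{4\ell-6}\ge4-\frac{3.01}{\ell}.$$

If there is a cycle with $c\ge n/10$, then $10/c^2\le1/n$ and (10) follows. Otherwise, let $\ell$ be the number of nodes of the longest path component. Then $b\ell\ge0.9n$, so the right side of (10) is at most $4-3.6/\ell$. If $\ell\ge3$, the path estimate suffices. If $\ell\le2$, then $\kappa=2$ forces a cycle, and the estimate $\|L_{\mathcal F}\|\ge3$ suffices. ∎

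**Proof of Thm. 2(ii).** If $d_M\le6$, Lem. 1(a) gives $P=(I+6P')/7$ with $P'$ symmetric and stochastic. Hence $\lambda^P_{n-1}\ge-5/7$.

We use an exponentially decaying test vector, as in the Alon–Boppana argument [14]. Fix a node $o$ and put $z_i=(2/5)^{\operatorname{dist}(i,o)}$. Equal or adjacent nodes satisfy $z_iz_j\ge\frac{10}{29}(z_i^2+z_j^2)$. Thus $z^\top P'z\ge\frac{20}{29}\|z\|^2$, and
$$z^\top Pz\ge\tfrac{149}{203}\|z\|^2.$$

At most $6\cdot5^{l-1}$ nodes lie at distance $l\ge1$ from $o$. If $5^R\le n<5^{R+1}$, splitting at distance $R$ gives $\mathbf 1^\top z\le5\cdot2^R$. Hence $z^\top\Pi z\le25(4/5)^R$, while $\|z\|\ge1$. As $149/203>5/7$, we obtain $\lambda_1^P>5/7$ for all sufficiently large $n$.

Conversely, Marcus, Spielman and Srivastava [15] proved that for every $d\ge3$ there are infinitely many connected bipartite $d$-regular graphs with $\lambda_1^A\le2\sqrt{d-1}$. For $d=7$, these have $P=(I+A)/8$ and $16\varsigma_P\le2\sqrt6-5<0$. ∎

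### C. Locality analysis

**Proof of Thm. 4.**

*Step 1: parameters.* Choose an integer $H\ge3$ such that
$$\beta:=2(1-1/H)^2\qquad\text{satisfies}\qquad1/\beta<1/2+\varepsilon.$$
Choose $p$ in (F1) so that $\Delta=p+1$ is at least both $4H(H!)^2$ and $(16H^3)^4$. Given $r$, choose $q>2\Delta$ so that the Cayley graph has girth above $2r+1$. Put
$$\vartheta=(H!)^2\left\lfloor\frac{\Delta}{4H(H!)^2}\right\rfloor\in\Big[\frac\Delta{8H},\frac\Delta{4H}\Big].$$

For $j=1,\dots,H-1$, select $\vartheta(H-j)/j^2$ new pairs $\{s,s^{-1}\}\subset\mathcal S$, and label them $\xi_s=j$, $\xi_{s^{-1}}=-j$. This uses at most $2H\vartheta\le\Delta/2$ pairs. Label all other generators $0$. Then
$$Z:=\sum_s\xi_s^2=\vartheta H(H-1)\ge\Delta/8.$$
Fejér's identity $H+2\sum_{j=1}^{H-1}(H-j)\cos j\alpha=\big|\sum_{l=0}^{H-1}e^{\mathrm il\alpha}\big|^2$ gives
$$\frac1Z\sum_s\xi_s^2\cos(\alpha\xi_s)\ge-\frac1{H-1}\qquad\text{for all real }\alpha.\tag{11}$$

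*Step 2: the network.* The junctions are the elements of $\Gamma\times\mathbb Z_N$. Join $v=(y,a)$ to $v\cdot s=(ys,a+\xi_s)$ for each $s\in\mathcal S$. This graph covers the Cayley graph of (F1), so it is simple, $\Delta$-regular and of girth above $2r+1$. We let $N\to\infty$ with all other parameters fixed.

Define $(R_s\psi)(v)=\psi(v\cdot s)$. The complex functions on junctions split into blocks on which $R_s$ acts as $e^{\mathrm i\alpha\xi_s}\varrho(s)$. Here $\alpha\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$, and $\varrho$ is an irreducible representation of $\Gamma$.

For nontrivial $\varrho$, the normalized adjacency operator $\Delta^{-1}\sum_sR_s$ has norm at most $1/2$, by Lem. 2. For trivial $\varrho$, it equals $\Delta^{-1}\sum_s\cos(\alpha\xi_s)$. This is below $1$ unless $\alpha=0$, because the label $1$ occurs. The network is therefore connected, and $\alpha=2\pi/N$ gives
$$\nu\le\nu_N:=\frac Z{2\Delta}\Big(\frac{2\pi}N\Big)^2.\tag{12}$$

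*Step 3: fast weights.* Define $U\in\mathbb R^{m\times n}$ by
$$(Ux)_v=Z^{-1/2}\sum_s\xi_s\,x_{\{v,\,v\cdot s\}}.$$
Since $\xi_{s^{-1}}=-\xi_s$, we have $U\mathbf 1=0$ and
$$UU^\top=I-Z^{-1}\sum_s\xi_s^2R_s.$$
For nontrivial $\varrho$, Lem. 2 bounds the norm of the subtracted operator by $16H^2\Delta^{-1/4}\le1/H$. For trivial $\varrho$, (11) applies. Hence $\|U\|^2\le H/(H-1)$.

Set
$$L=\beta U^\top U+\frac1H(I-C),\qquad Q=I-L.$$
Each row of $U$ is supported on the channels at one junction, so $Q$ is admissible. Moreover, $0\preceq L\preceq(2-1/H)I$. If $\gamma_N$ is the least eigenvalue of $L$ on $\mathbf 1^\perp$, then
$$T(Q)\le\max(H,1/\gamma_N).\tag{13}$$

*Step 4: $\liminf\gamma_N/\nu_N\ge\beta$.* Suppose instead that $\gamma_N\le\beta'\nu_N$ along a subsequence, with $\beta'<\beta$. Then $\gamma_N\to0$ along it.

Left translations by $\Gamma\times\mathbb Z_N$ commute with $B$, $U$ and $L$. Thus $L$ preserves the $\Gamma$-invariant channel vectors and their orthogonal complement. For $x$ in this complement, $Bx$ lies in the blocks with nontrivial $\varrho$, where $BB^\top\preceq\frac32\Delta I$. So $C\preceq\frac34I$ and $L\succeq I/(4H)$ on the complement.

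For large $N$, the eigenvalue $\gamma_N$ therefore has a $\Gamma$-invariant complex eigenvector $x\perp\mathbf 1$. We may also take $x$ to be an eigenvector of the translation in $\mathbb Z_N$. It then has the form
$$x_{\{v,\,v\cdot s\}}=u_s\,e^{\mathrm i\alpha(a+\xi_s/2)},\qquad v=(y,a),$$
with $\alpha$ as in Step 2, $u_s=u_{s^{-1}}$ and $\sum_s|u_s|^2=\Delta$. Here $\|x\|^2=m\Delta/2$. Pairing $s$ with $s^{-1}$ in the Rayleigh quotient gives
$$\gamma_N=\frac{2\beta}{\Delta Z}\Big|\sum_su_s\xi_s\sin\frac{\alpha\xi_s}2\Big|^2+\frac1H\bigg(1-\Big|\frac1\Delta\sum_su_s\cos\frac{\alpha\xi_s}2\Big|^2\bigg).\tag{14}$$
Both terms are nonnegative. If $\alpha=0$, then $x\perp\mathbf 1$ gives $\sum_su_s=0$ and $\gamma_N=1/H$. So $|\alpha|\ge2\pi/N$ for large $N$.

Pass to a further subsequence on which $(\alpha,u)$ converges. The second term of (14) tends to zero. Equality in the Cauchy–Schwarz inequality forces $|\cos(\alpha\xi_s/2)|\to1$ for every $s$. Since the label $1$ occurs and $|\alpha|\le\pi$, we get $\alpha\to0$. The same equality forces all $u_s$ to converge to one number of modulus $1$.

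The first term of (14) is consequently
$$(1+o(1))\,\frac{\beta Z\alpha^2}{2\Delta}\ge(1+o(1))\,\beta\nu_N,$$
a contradiction. By (12) and (13), $T(Q)\le(1+o(1))\tau/\beta$. This proves (i) for large $N$.

*Step 5: local designs.* We combine indistinguishability on graphs of large girth [16] with the convexity argument of [3]. Let $Q$ now be the output of an $r$-local design. We may assume $\mathbb E\,T(Q)<\infty$, so that $Q$ is almost surely admissible with $\|Q\|\le1$.

All marked neighborhoods in Def. 2 are isomorphic trees. With uniformly random identifiers, the design's inputs have the same distribution for every ordered pair of adjacent channels. All these pairs therefore have the same expected weight, and
$$\mathbb EQ=I-\beta_0(I-C)\qquad\text{for some real }\beta_0.$$
Since $n>m$, the matrix $C$ is singular. Thus both $\nu/2$ and $1$ are eigenvalues of $I-C$ on $\mathbf 1^\perp$, and
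$$\mathbb E\,\mu(Q)\ge\mu(\mathbb EQ)\ge\max\big(|1-\beta_0\nu/2|,\,|1-\beta_0|\big)\ge\frac{2-\nu}{2+\nu}.$$
Jensen's inequality for $t\mapsto1/(1-t)$ gives $\mathbb E\,T(Q)\ge\tau+1/2$, which is (ii). ∎
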